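# One Potential Suffices for Bandit Linear Optimization: A Short Proof of the High-Probability Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the $O(n^{3/2}\sqrt{T\ln T})$ high-probability regret bound of Rakhlin, Tewari and Bartlett [12] for the algorithm **GH.P** against an adaptive adversary. The proof uses one potential function, one second-order bound on the exponential, and Markov's inequality. It yields their bound, with their constants and without their remainder term, at every confidence level $\delta$. The parameters are also theirs unless $\delta<(4nT)^{-9n}$, in which case we raise the exploration rate. Some correction for very small $\delta$ is unavoidable: we show that the statement with the original parameters can then be false.

## 1 Introduction

In *bandit linear optimization*, a player selects points $x_1,\dots,x_T$ from a set $D\subset\mathbb R^n$. An *adaptive* adversary selects a vector $G_t$ knowing $x_1,\dots,x_{t-1}$, and the player receives and observes only the gain $G_t^\intercal x_t$. The regret is the amount by which the best fixed decision outperforms the player.

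Dani et al. [5] obtained expected regret of order $n^{3/2}\sqrt T$, up to logarithmic factors, against an oblivious adversary. Rakhlin, Tewari and Bartlett [12] added an optimistic bonus, following Auer et al. [2], to reach this rate with high probability against an adaptive one. Their proof builds a confidence bound for each decision and splits the exponential-weights estimate into four terms. Controlling these terms takes a spectral variance calculation, Bernstein's inequality and two applications of the Azuma–Hoeffding inequality.

Later analyses also separate the regret on the estimated gains from several deviation terms, each with its own tail bound. This is the approach of the conference version [3], of Abernethy and Rakhlin [1], of Lee et al. [9], and of Zimmert and Lattimore [13], who obtain a nearly optimal rate. It remains the approach in recent work [6, 10]. Short proofs exist for the $n$-armed problem [4, 11], but they use the nonnegativity of the estimates, which is lost in the linear setting.

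We avoid the decomposition. Let $q_t$ be the normalized weights and $\eta$ the learning rate. We follow the single quantity

$$\Phi_t=\sum_{u\in D}\frac{\exp\big(\eta\cdot\text{regret against $u$ before round $t$}\big)}{q_t(u)}.$$

It dominates the exponential of $\eta$ times the realized regret, and one calculation shows that its expectation grows slowly. No confidence bounds or martingale concentration inequalities are needed.

The closest earlier idea is due to Foster et al. [7]. Their high-probability exploration-by-optimization objective contains the exponential moment of the estimated gain of a draw from $q_t$ minus that of the comparator. The same moment drives our Lemma 3.2. Their algorithm solves a minimax problem in every round, whose value they bound using the minimax theorem and the decision-estimation coefficient. Our observation is that for the explicit estimates of **GH.P** this moment can be bounded directly, with the realized regret placed in the same exponent.

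Section 2 states the algorithm and the theorem, and Section 3 contains the entire proof. Section 4 gives an extension and an open question. Appendix A, which the proof does not use, shows why the statement in [12] needs a correction for very small $\delta$.

## 2 Algorithm GH.P and Its Regret Bound

We work under the assumptions of [12]. The set $D\subset[-1,1]^n$ contains the standard basis $\mathbf e_1,\dots,\mathbf e_n$ and has at most $(4nT)^{n/2}$ elements. (A 1-barycentric spanner becomes the standard basis after a change of coordinates, which does not affect the algorithm.) All gains $G_t^\intercal x$ with $x\in D$ lie in $[0,1]$. Write

$$G_{\max}=\max_{u\in D}\sum_{t=1}^TG_t^\intercal u,\qquad G_{\rm alg}=\sum_{t=1}^TG_t^\intercal x_t .$$

By conditioning on the adversary's private randomness, we may take $G_t$ to be a function of $x_1,\dots,x_{t-1}$. We write $\mathbb E_t$ for expectation given these decisions.

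> **Algorithm 1: GH.P** [12], with parameters $\eta,\gamma,\alpha,T$.
>
> Put $\beta=\alpha/\sqrt T$ and start from equal weights $w_1(x)$, $x\in D$. In round $t$:
>
> 1. Set $q_t(x)=w_t(x)/\sum_yw_t(y)$ and $p_t(x)=(1-\gamma)q_t(x)+\frac\gamma n\mathbf I_{\{x\in\{\mathbf e_1,\dots,\mathbf e_n\}\}}$.
> 2. Draw $x_t\sim p_t$ and observe $g_t=G_t^\intercal x_t$.
> 3. Set $\mathbf C_t=\sum_xp_t(x)xx^\intercal$, $\ \hat G_t=g_t\mathbf C_t^{-1}x_t$ and $v_t(x)=x^\intercal\mathbf C_t^{-1}x$.
> 4. Set $w_{t+1}(x)=w_t(x)\exp\big[\eta\big(\hat G_t^\intercal x+\beta v_t(x)\big)\big]$.

**Theorem 2.1.** *Let $\delta\in(0,1)$. Set $\alpha=2\sqrt{\ln\frac T\delta+\frac n2\ln 4nT}$, $\eta=\gamma/(3n^2)$ and*

$$\gamma=\begin{cases}\dfrac{3n^{3/2}\sqrt{\ln4nT}}{2\sqrt T}&\text{if }\delta\ge(4nT)^{-9n},\\[2ex] \dfrac{n\sqrt{\ln\delta^{-1}}}{\sqrt T}&\text{otherwise.}\end{cases}$$

*For every adaptive adversary, with probability at least $1-\delta$,*

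$$G_{\max}\le G_{\rm alg}+9n\sqrt{T\ln\delta^{-1}}+12n^{3/2}\sqrt{T\ln4nT}.$$

If $\gamma\ge1$, the regret bound exceeds $T$ and holds however the player acts.

Theorem 2.1 of [12] asserts this inequality with probability $1-4\delta$ and with an additional term

$$Q=4n^{3/2}\ln\delta^{-1}\,(T/\ln4nT)^{1/4}+3n\ln T+2n^2\ln4nT.$$

It uses the first value of $\gamma$ for all $\delta$, and in that generality it is false (Proposition A.1). Step (2) in the proof of its Lemma 3.2 requires $s_t(G_t-\hat G_t)^\intercal x\le1$ for a certain $s_t\le1$. This is automatic for nonnegative estimates, but here $\hat G_t^\intercal x$ can be large and negative.

## 3 Analysis

We begin with the standard properties of the estimates, which go back to Dani et al. [5]. Throughout, $0<\gamma<1$, $\eta=\gamma/(3n^2)$ and $m=n/(1-\gamma)$.

**Lemma 3.1.** *For every round $t$ and every $x\in D$:*

1. $\mathbb E_t\hat G_t=G_t$ *and* $\mathbb E_t(\hat G_t^\intercal x)^2\le v_t(x)$;
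2. $v_t(x)\le1/(3\eta)$ *and* $|\hat G_t^\intercal x|\le1/(3\eta)$;
3. $\sum_yq_t(y)v_t(y)\le m$.

*Proof.* The first part follows from $\mathbb E_t[x_tx_t^\intercal]=\mathbf C_t$ and $g_t^2\le1$. For the second, $\mathbf C_t\succeq(\gamma/n)\mathbf I$ gives $v_t(x)\le n^2/\gamma$, and Cauchy–Schwarz gives $|\hat G_t^\intercal x|\le\sqrt{v_t(x)v_t(x_t)}$. For the third, $(1-\gamma)q_t\le p_t$ and $\sum_yp_t(y)v_t(y)=\operatorname{tr}(\mathbf C_t^{-1}\mathbf C_t)=n$. □

### 3.1 Potential Function Analysis

The next lemma compares the regret against $u$ in one round with the growth of the normalized weight of $u$.

**Lemma 3.2.** *Suppose $3\eta\le\beta\le1/2$, and let $c=\gamma+3\eta(1+m)+\beta(1+\beta)m$. For every $u\in D$,*

$$\mathbb E_t\left[e^{\eta(G_t^\intercal u-g_t)}\frac{q_t(u)}{q_{t+1}(u)}\right]\le e^{\eta c-\eta(\beta-3\eta)v_t(u)}\le e^{\eta c}.\tag{1}$$

*Proof.* The update rule says that

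$$\frac{q_t(u)}{q_{t+1}(u)}=\sum_yq_t(y)\exp\Big[\eta\big(\hat G_t^\intercal y+\beta v_t(y)-\hat G_t^\intercal u-\beta v_t(u)\big)\Big].$$

Given the past, draw $y\sim q_t$ independently of $x_t$, and let $\mathbb E$ average over both. The left side of (1) is then $e^{-\eta\beta v_t(u)}\,\mathbb Ee^{\eta X}$, where

$$X=(G_t^\intercal u-g_t)+\hat G_t^\intercal y-\hat G_t^\intercal u+\beta v_t(y).$$

Lemma 3.1 bounds the size, mean and second moment of $X$:

$$\begin{aligned}
\eta X&\le\eta+\tfrac13+\tfrac13+\tfrac\beta3\le1,\\
\mathbb EX&=\mathbb E[G_t^\intercal y]-\mathbb Eg_t+\beta\,\mathbb Ev_t(y)\le\gamma+\beta m,\\
\mathbb EX^2&\le4\Big(1+m+v_t(u)+\frac{\beta^2m}{3\eta}\Big).
\end{aligned}$$

The second line uses $\mathbb Eg_t\ge(1-\gamma)\mathbb E[G_t^\intercal y]$. The third uses Cauchy–Schwarz on the four summands of $X$, together with $v_t(y)^2\le v_t(y)/(3\eta)$.

For $z\le1$ we have $e^z\le1+z+\frac34z^2$, because $(e^z-1-z)/z^2$ is increasing and $e-2<\frac34$. Therefore

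$$\mathbb Ee^{\eta X}\le\exp\Big(\eta\,\mathbb EX+\tfrac34\eta^2\,\mathbb EX^2\Big)\le\exp\big(\eta c+3\eta^2v_t(u)\big).\qquad\square$$

Now define

$$\Phi_t=\sum_{u\in D}\frac1{q_t(u)}\exp\Big(\eta\sum_{s<t}(G_s^\intercal u-g_s)\Big).$$

Then $\Phi_1=|D|^2$, and under the hypothesis of Lemma 3.2 we have $\mathbb E_t\Phi_{t+1}\le e^{\eta c}\Phi_t$. Since $q_{T+1}\le1$,

$$\mathbb E\,e^{\eta(G_{\max}-G_{\rm alg})}\le\mathbb E\,\Phi_{T+1}\le|D|^2e^{\eta cT}.$$

By Markov's inequality, with probability at least $1-\delta$,

$$G_{\max}-G_{\rm alg}\le\frac{2\ln|D|+\ln\delta^{-1}}\eta+cT.\tag{2}$$

### 3.2 Plugging in

Put $L=\ln4nT$, $A=n\sqrt{T\ln\delta^{-1}}$ and $B=n^{3/2}\sqrt{TL}$. The bound to be proved is $9A+12B$. The theorem chooses $\gamma T=3B/2$ if $A\le3B$, and $\gamma T=A$ otherwise.

The regret never exceeds $T$, so we may assume $9A+12B<T$. Then $\gamma\le1/8$ and $T\ge4n$, so that $L/2\le\ln T\le L$. The definition of $\alpha$ gives

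$$\beta\ge2\sqrt{\frac{L+\ln\delta^{-1}}T}\ge\frac\gamma{n^2}=3\eta,\qquad n\beta T\le2A+\sqrt6\,B\le\tfrac29T.$$

Thus Lemma 3.2 applies. From $m\le8n/7$ and $\beta\le2/9$ we get

$$c\le\tfrac{22}7\gamma+\tfrac{88}{63}n\beta\le3.2\,\gamma+1.4\,n\beta .$$

Since $2\ln|D|\le nL$, inequality (2) yields

$$G_{\max}-G_{\rm alg}\le\frac{3(A^2+B^2)}{\gamma T}+3.2\,\gamma T+2.8A+3.5B.\tag{3}$$

If $A\le3B$, the right side is at most $8.8A+10.3B$. If $A>3B$, it is at most $9A+4.5B$. This proves Theorem 2.1. □

In both cases the slack exceeds $\sqrt{nT}$, so it also covers the error that [12] allows for discretizing a continuous decision set.

## 4 Conclusions and Open Problems

The bonus in **GH.P** need not be read as a confidence width. Its only role above is to cancel the term $3\eta^2v_t(u)$ in a one-round exponential moment.

The exploration basis enters only through part 2 of Lemma 3.1, so the proof extends to better exploration schemes. By the Kiefer–Wolfowitz theorem [8], every finite set $D$ spanning $\mathbb R^n$ carries a distribution $\mu$ with $x^\intercal(\mathbb E_{y\sim\mu}yy^\intercal)^{-1}x\le n$ for all $x\in D$. If we explore with $\mu$, Lemma 3.1 holds with $\gamma=3n\eta$. Take $\beta=3\eta$ and $\eta=\sqrt{\ln(|D|/\delta)/(nT)}$. Then (2) gives regret $O(\sqrt{nT\ln(|D|/\delta)})$ when $n\eta\le1/6$, and this bound is trivial otherwise. This recovers the finite-action rate of Zimmert and Lattimore [13].

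If the original $\gamma$ is kept for every $\delta$, the derivation of (3) still gives the bound of Theorem 2.1 with the extra term $2A^2/B=2\ln\delta^{-1}\sqrt{nT/L}$. We have not determined exactly how small $\delta$ can be before an extra term becomes necessary.

## A The Original Parameters at Very Small $\delta$

**Proposition A.1.** *Let $n=2$ and $D=\{\mathbf e_1,\mathbf e_2,b\}$ with $b=(1,\frac12)$, and let $\delta=\exp(-T^{3/5})$. Run **GH.P** with the parameters of [12], that is, with the first value of $\gamma$ in Theorem 2.1. For all large $T$ divisible by $50$, some adaptive adversary achieves*

$$\Pr\big(G_{\max}-G_{\rm alg}\ge T/100\big)>4\delta.$$

For these values the bound asserted in [12], including $Q$, is $O(T^{17/20})$.

*Proof.* Here $\gamma=12\eta$, $\eta=\Theta(\sqrt{\ln T/T})$, $\beta=\Theta(T^{-1/5})$ and $c=o(1)$. All asymptotic estimates below are uniform over the histories considered.

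Let $r_t(x)=\hat G_t^\intercal x+\beta v_t(x)$, so that $|r_t(x)|\le1/\eta$. Call $d_t(x)=\eta^{-1}\ln(1/q_t(x))\ge0$ the *deficit* of $x$. The smallest deficit is always at most $\eta^{-1}\ln3=o(T)$, and round $t$ changes $d(x)-d(x')$ by $r_t(x')-r_t(x)$.

Write $\pi_1,\pi_2,\pi_b$ for the values of $p_t$. Then

$$\Delta:=\det\mathbf C_t=\pi_1\pi_2+\pi_2\pi_b+\tfrac14\pi_1\pi_b\le\pi_1+\min(\pi_2,\pi_b),$$

$$v_t(\mathbf e_1)=\frac{\pi_2+\pi_b/4}\Delta,\qquad v_t(\mathbf e_2)=\frac{\pi_1+\pi_b}\Delta,\qquad v_t(b)=\frac{\pi_2+\pi_1/4}\Delta.\tag{4}$$

Given the history before a block of rounds of fixed length, the following hold with probability $1-o(1)$.

* **(a)** Over every initial segment of the block, $\sum(\hat G_t-G_t)$ and $\sum(g_t-\mathbb E_tg_t)$ are $O(T^{4/5})$.
* **(b)** If $u$ enters the block with deficit $o(T)$, then $\beta\sum v_t(u)\le\sum(1-G_t^\intercal u)+o(T)$ over the block.

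Statement (a) follows from Kolmogorov's maximal inequality for martingales, since the variances are $O(T/\eta)=O(T^{3/2})$. For (b), iterating (1) shows that $\mathbb Ee^{\eta Z}\le1$, where

$$Z=d_{\rm end}(u)-d_{\rm start}(u)+\sum\big(G_t^\intercal u-g_t-c+(\beta-3\eta)v_t(u)\big).$$

Hence $Z\le\eta^{-1}\ln T=o(T)$ with probability at least $1-1/T$. Now use $d_{\rm end}(u)\ge0$, $g_t\le1$ and $\eta=o(\beta)$.

The adversary plays three phases and then sets $G_t=0$. We consider the event that (a) and (b) hold in the first and third phases and that the player draws $\mathbf e_1$ in every round of the second.

**First phase.** The adversary plays $G_t=(\frac12,1)$ for $T/2$ rounds. Both $\mathbf e_2$ and $b$ have gain $1$, so by (b) their total bonuses are $o(T)$. The same holds for $\mathbf e_1=b-\mathbf e_2/2$, because $v_t(\mathbf e_1)\le2v_t(b)+v_t(\mathbf e_2)/2$. By (a), the phase ends with

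$$d(\mathbf e_1)=T/4+o(T),\qquad d(\mathbf e_2)=o(T),\qquad d(b)=o(T).$$

**Second phase.** The adversary plays $G_t=(1,0)$ for as long as $w_t(\mathbf e_1)\le w_t(b)/T$. In these rounds $\pi_1\le\gamma$. On our event $\hat G_t=\mathbf C_t^{-1}\mathbf e_1$, so

$$\hat G_t^\intercal(b-\mathbf e_2)=\frac{\pi_2+\pi_b/2}\Delta,\qquad\hat G_t^\intercal(\mathbf e_1-b)=\frac{\pi_b}{4\Delta}.\tag{5}$$

We claim that the phase lasts $O(\eta T)$ rounds. By (4), each bonus is at most $\beta/\Delta$. Hence $z=\ln(w_t(b)/w_t(\mathbf e_2))$, which starts above $-\eta T$, increases by at least $\eta/(3\Delta)\ge\eta/3$ per round. In particular, only $O(\eta^{-1}\ln T)=O(\eta T)$ rounds have $|z|\le\ln T$.

In all other rounds $\min(\pi_2,\pi_b)\le\gamma$, so $\Delta\le2\gamma$ and $z$ increases by at least $1/72$. Thus, unless the phase has already ended, $z>\ln T$ after $O(\eta T)$ rounds. At that time $d(\mathbf e_1)-d(b)=O(T)$, since $|r_t|\le1/\eta$. From then on $\pi_b\ge1-2\gamma$, and by (5) this difference falls by at least $1/(10\gamma)$ per round. The phase ends once the difference is below $\eta^{-1}\ln T$, which proves the claim.

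The bonuses in this phase therefore total $O(\beta T)=o(T)$. Over the phase, $d(\mathbf e_1)-d(b)$ falls from $T/4+o(T)$ to $o(T)$. The first quantity in (5) is at least twice the second, so $d(\mathbf e_2)-d(b)$ rises by at least $T/2-o(T)$. The phase ends with

$$d(\mathbf e_2)\ge T/2-o(T),\qquad d(\mathbf e_1)=o(T),\qquad d(b)=o(T).$$

**Third phase.** The adversary plays $G_t=(0,1)$ for $\sigma=T/25$ rounds. By (b), the total bonuses of $\mathbf e_1$ and $b$ are each at most $\sigma+o(T)$. By (4), $v_t(\mathbf e_2)\le4v_t(\mathbf e_1)+4v_t(b)$. Together with (a), this shows that over every initial segment

$$\sum r_t(\mathbf e_2)\le9\sigma+o(T),\qquad\sum r_t(b)\ge-o(T).$$

So $d(\mathbf e_2)\ge T/10$ throughout, which gives $\pi_2\le\gamma$ and $\mathbb E_tg_t\le\frac12+\gamma$. By (a), the regret against $\mathbf e_2$ in this phase is at least $T/50-o(T)$. That regret is nonnegative in the first phase and at least $-o(T)$ in the second, so the total exceeds $T/100$.

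Each required draw in the second phase has probability at least $\gamma/2$. Our event therefore has probability at least

$$(1-o(1))\,(\gamma/2)^{O(\eta T)}=\exp\big(-O(T^{1/2}\ln^{3/2}T)\big),$$

which exceeds $4\exp(-T^{3/5})$ for large $T$. □

## References

[1] J. Abernethy and A. Rakhlin. Beating the adaptive bandit with high probability. In *COLT*, 2009.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[3] P. L. Bartlett, V. Dani, T. P. Hayes, S. M. Kakade, A. Rakhlin, and A. Tewari. High-probability regret bounds for bandit online linear optimization. In *COLT*, 2008.

[4] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1):1–122, 2012.

[5] V. Dani, T. P. Hayes, and S. M. Kakade. The price of bandit information for online optimization. In *NIPS*, 2007.

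[6] Q. Di and Q. Gu. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243, 2026.

[7] D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. In *NeurIPS*, 2022. arXiv:2206.13063.

[8] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

[9] C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. In *NeurIPS*, 2020.

[10] J. J. Mayo. Curvature-matched exploration: high-probability $\widetilde O(\sqrt{dT})$ regret for adversarial linear bandits on the Euclidean ball. arXiv:2611.37836, 2026.

[11] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. In *NIPS*, 2015.

[12] A. Rakhlin, A. Tewari, and P. L. Bartlett. Closing the gap between bandit and full-information online optimization: high-probability regret bound. Technical Report UCB/EECS-2007-109, University of California, Berkeley, 2007.

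[13] J. Zimmert and T. Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. In *COLT*, PMLR 178:3285–3312, 2022.
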